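\documentclass{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Ass}[Theo]{Assumption}
\newtheorem{rem}[Theo]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[A monotone scheme for a singular HJB equation]{A monotone scheme for a singular Hamilton-Jacobi-Bellman equation, of second order in time for smooth strongly convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the degenerate Hamilton-Jacobi-Bellman equation with singular initial condition that describes the liquidation of $d$ assets when absolute risk aversion lies between two positive constants. Lazgham (2016) gave a convergence theorem without rate for this equation. We show that a monotone splitting scheme with time step $h$, averaged over the shifts of its grid, converges from below for every strictly convex superlinear cost. For bounded horizons $T$ and bounded positions, the logarithmic error is $O(h)$ up to the singular time if $d=1$ or if the cost is radial or strongly convex. It is $O(h^2/T)$ if the cost is strongly convex with bounded Lipschitz Hessian, and this bound is sharp. No smoothness of the solution is assumed. An explicit version with space steps $h^2$ and $h^{3/2}$ keeps these orders away from $T=0$.
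\end{abstract}

\maketitle

\section{Introduction}
Our purpose is to approximate, with a sharp error bound, the solution of the Hamilton-Jacobi-Bellman (HJB) equation of an expected utility maximization problem with finite fuel constraint; see \citet{SST10} for the model. Three features make this difficult. The initial value equals $-\infty$ at every nonzero position. The solution grows exponentially, and the controls are unbounded. Finally, the diffusion acts in only one of the $d+1$ space directions. \citet[Theorem 4.4]{L16} subtracts the singularity from the logarithm of the solution and extends the convergence theorem of \citet{BS91} to the resulting equation. That theorem gives no rate. It is applied to finite difference schemes for $d=1$ and symmetric costs, under additional regularity hypotheses on the solution and its approximations, and, in the explicit case, under a severe Courant-Friedrichs-Lewy (CFL) condition.

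Rates are known for equations without singularity. For general monotone schemes we refer to \citet{BJ07} and \citet{BJKL23}. For piecewise constant controls, the order $1/6$ of \citet{K99} was raised to $1/4$ by \citet{JPR19}, who also obtain order one for smooth solutions and identify it as the limit of that approximation. Closest to our scheme are the splittings into a linear parabolic step and a first-order step studied by \citet{HLZ20} and \citet{BNTT26}; the latter authors prove the orders $1/5$ for Lipschitz data and $1/3$ for semiconcave data. None of these results covers our initial condition. In the presence of a singularity, \citet{AKP26} estimate the error of an implicit Euler scheme for backward stochastic differential equations from liquidation problems, with constants that blow up at the singular time. In those problems the value is homogeneous in the position and there is no wealth variable.

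We use the classical splitting into a Gaussian step and a Hopf-Lax step, but we average the result over all shifts of the time grid. The optimal discrete strategies on the shifted grids then fit together into a single continuous-time strategy, so that the scheme is an exact lower bound. For the opposite estimate we decompose the optimal strategy on one grid into two strategies on the even and odd subgrids, whose first-order errors cancel. Theorem \ref{main} gives the following for the logarithmic error, for bounded horizons and positions.
\begin{enumerate}
\item It tends to zero in every dimension and for every cost allowed in \citet{L16}, uniformly up to the singular time for bounded wealth.
\item It is $O(h)$, uniformly up to the singular time and in the wealth, if $d=1$ or if the cost is radial or strongly convex. The cost need not be differentiable.
\item It is $O(h^2/T)$ for strongly convex costs with bounded Lipschitz Hessian, such as the quadratic costs of \citet{AC01}. Away from $T=0$ a locally Lipschitz Hessian suffices. Away from $T=0$ and from the zero position, order two also holds for power costs with exponent in $]1,2[$ if there is no drift.
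\end{enumerate}
The bound $h^2/T$ is attained (Proposition \ref{sharp}). We know of no earlier rate for this equation. Our theorem concerns one scheme rather than all monotone consistent schemes, whose truncation errors may vanish arbitrarily slowly. The orders refer to the time step. Theorem \ref{full} transfers them, away from $T=0$, to an explicit scheme on a finer space grid that is monotone without a CFL condition.

Several ingredients are classical. The average over shifts plays the role of the half step in the splitting of \citet{S68}. The martingale property of the execution price under the marginal utility measure is the usual first-order condition for trading with frictions; see \citet{GR15}. The change of measure in Proposition \ref{tame} is the one used by \citet{SST10} for exponential utility.

\section{Modeling framework}
Let $B$ be an $m$-dimensional Brownian motion on a filtered probability space $(\Omega,\F,(\F_t),\P)$ with the usual conditions, and put $S_t=\sigma B_t+bt$, where $\sigma\in\R^{d\times m}$. The drift $b$ is orthogonal to the kernel of $\Sigma=\sigma\sigma^\top$, that is, it lies in the range of $\sigma$. The cost $f:\R^d\to[0,\infty[$ is strictly convex, $f(0)=0$, and $f(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. The utility function $u\in C^2(\R)$ satisfies $u'>0$ and
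\[
0<A_1\le -u''/u'\le A_2 .
\]
An \emph{admissible strategy} for $(T,x)$ is an adapted, absolutely continuous process $X$ with $X_0=x$, $X_T=0$ and $\E\int_0^T(|\sigma^\top X_t|^2+f(\dot X_t))\,dt<\infty$. Its revenue is
\begin{equation}\label{rev}
R(X)=\int_0^TX_t\cdot dS_t-\int_0^Tf(\dot X_t)\,dt=-\int_0^T\big(S_t\cdot\dot X_t+f(\dot X_t)\big)\,dt,
\end{equation}
and the value function is $V(T,x,r)=\sup_X\E[u(r+R(X))]$. We recall the following result from \citet{L15a} and \citet[Theorems 2.5 and 2.14]{L15b}. Our proofs use only the continuity.

\begin{Theo}\label{cont}
The function $V$ is continuous on $]0,\infty[\times\R^d\times\R$ and is a viscosity solution of
\begin{gather*}
V_T=\tfrac12x^\top\Sigma x\,V_{rr}+b\cdot x\,V_r+\sup_{\xi\in\R^d}\big(\xi\cdot\nabla_xV-f(\xi)V_r\big),\\
V(0+,0,r)=u(r),\qquad V(0+,x,r)=-\infty\quad\text{for }x\ne0 .
\end{gather*}
\end{Theo}

Since $u$ is bounded above, we normalize $u(\infty)=0$, so that $u<0$. Integration and Taylor's formula give
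\begin{gather}
A_1|u|\le u'\le A_2|u|,\label{slope}\\
u(r+z)\ge u(r)+u'(r)\big(z-A_2z^2e^{A_2|z|}\big).\label{taylor}
\end{gather}
Choose $\kappa>0$ such that, for all $x$,
\[
b\cdot x-\tfrac{A_1}2|\sigma^\top x|^2\le\kappa,\qquad \tfrac{A_2}2|\sigma^\top x|^2-b\cdot x\le\kappa(1+|x|^2).
\]
As $u(r)$ is a concave function of $e^{-A_1r}$ and a convex function of $e^{-A_2r}$, Jensen's inequality yields
\begin{equation}\label{gauss}
u\big(r-\kappa t(1+|x|^2)\big)\le\E[u(r+x\cdot S_t)]\le u(r+\kappa t).
\end{equation}

We call a strategy \emph{tame} if $\int_0^Tf(\dot X_t)\,dt$ is bounded by a constant. Then $\int_0^T|\dot X_t|\,dt$ is bounded too, and $R(X)$ has all exponential moments by \eqref{rev}. Tame strategies form a convex set.

\begin{Prop}\label{tame}
The supremum defining $V$ may be restricted to tame strategies.
\end{Prop}
\begin{proof}
Let $V^\circ$ be the restricted supremum, which is finite. Take an admissible $X$ with finite expected utility and write $A=A_1$. By \eqref{slope}, $e^{-AR(X)}$ is integrable. Put
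\[
M=\int_0^\cdot X^\top\sigma\,dB,\quad \mathcal E=e^{-AM-A^2\langle M\rangle/2},\quad \ell(y,\xi)=f(\xi)+\tfrac A2|\sigma^\top y|^2-b\cdot y .
\]
Since $|X_t|\le\int_0^T|\dot X|$ and $f$ is superlinear, $R(X)-M_T$ is bounded above. Thus $e^{-AM_T}$ is integrable, and $\mathcal E_t\le\E[e^{-AM_T}|\F_t]$ shows that $\mathcal E$ is a martingale. Moreover,
\[
e^{-AR(X)}=\mathcal E_T\exp\Big(A\int_0^T\ell(X,\dot X)\,dt\Big).
\]

Let $c(t,y)$ be the infimum of $\int_t^T\ell(Y,\dot Y)$ over deterministic paths from $y$ to $0$, with $c(T,0)=0$. By Jensen's inequality and continuity, it suffices to take the countably many polygons with equidistant knots and rational interior vertices. Almost minimizing paths can therefore be chosen measurably in $(t,y)$. For $k>Tf(-x/T)$ define
\[
\theta=\theta_k=T\wedge\inf\Big\{t<T:\int_0^tf(\dot X)\,ds+(T-t)f\Big(\frac{-X_t}{T-t}\Big)\ge k\Big\}.
\]
The sum in the braces is at most $\int_0^Tf(\dot X)$, so almost surely $\theta_k=T$ for large $k$. Let $X^k$ follow $X$ until $\theta$, and then an $\F_\theta$-measurable path whose $\ell$-cost is at most $c(\theta,X_\theta)+1$. Both $X_\theta$ and, by comparison with a straight line, $c(\theta,X_\theta)$ are bounded. Since $\ell\ge f-\kappa$, the strategy $X^k$ is tame. Conditioning on $\F_\theta$ and then replacing $\mathcal E_\theta$ by $\mathcal E_T$, we find
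\[
\E\big[e^{-AR(X^k)}\big]\le e^A\,\E\Big[\mathcal E_\theta\exp\Big(A\int_0^\theta\ell(X,\dot X)\,dt+Ac(\theta,X_\theta)\Big)\Big]\le e^A\,\E\big[e^{-AR(X)}\big].
\]

Now fix $\eps=A_1/(4A_2)$ and a tame $X^0$. We have $|u(z)|\le|u(0)|(1+e^{-A_2z})$. By the Cauchy-Schwarz inequality, the variables $u(r+(1-\eps)R(X^0)+\eps R(X^k))$ are therefore bounded in $L^2$. Letting $k\to\infty$ and using the concavity of $R$ and $u$, we get
\[
V^\circ\ge(1-\eps)\E[u(r+R(X^0))]+\eps\,\E[u(r+R(X))].
\]
The supremum over $X^0$ gives $V^\circ\ge\E[u(r+R(X))]$.
\end{proof}

\section{Auxiliary discrete problem, comparison result and a priori bounds}
For functions $\phi(x,r)\le0$ define the Gaussian semigroup and the Hopf-Lax operator by
\[
G_t\phi(x,r)=\E[\phi(x,r+x\cdot S_t)],\qquad H_h\phi(x,r)=\sup_{\xi\in\R^d}\phi\big(x+h\xi,r-hf(\xi)\big).
\]
Both are monotone. Our scheme is
\begin{equation}\label{scheme}
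\begin{gathered}
U_h^1(x,r)=u\big(r-hf(-x/h)\big),\qquad U_h^{n+1}=H_hG_hU_h^n,\\
V_h(nh,x,r)=\frac1h\int_0^hG_sU^n_h(x,r)\,ds .
\end{gathered}
\end{equation}
Note that $U_h^1$ is exactly $H_hG_h$ applied to the singular initial value. The average over $s$ is taken only once, at the end. We drop the index of $U_h^n$ when the step is $h$.

\begin{Lem}\label{basic}
Let $n\ge1$, $\tau=nh$, $0\le s\le h$ and $\phi=G_sU^n$. Then $\phi$ is concave and
\begin{equation}\label{barrier}
u\big(r-\tau f(-x/\tau)-\kappa\tau(1+|x|^2)\big)\le\phi(x,r)\le u\big(r-\tau f(-x/\tau)+\kappa\tau\big).
\end{equation}
Moreover, $\phi(x,\cdot)$ is $C^1$, we have $A_1|\phi|\le\phi_r\le A_2|\phi|$, and $\log\phi_r(x,\cdot)$ is nonincreasing and $A_2$-Lipschitz. For $n\ge2$ the supremum defining $U^n(x,r)$ has a unique maximizer $\hat\xi^n(x,r)$, which is continuous, and bounded for bounded $x$.
\end{Lem}
\begin{proof}
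For $n\ge2$, convexity gives
\[
hf(\xi)+(\tau-h)f\Big(-\frac{x+h\xi}{\tau-h}\Big)\ge\tau f(-x/\tau).
\]
Equality holds for $\xi=-x/\tau$, and then $|x+h\xi|\le|x|$. Together with \eqref{gauss}, this proves \eqref{barrier} by induction, even with $\kappa\tau$ replaced by $\kappa(\tau-h+s)$.

Both operators preserve the class of concave functions that increase in $r$. The following properties of $u$ are stable under translations, expectations and suprema, and hence pass to $\phi(x,\cdot)$: the function $e^{A_1r}|u(r)|$ is nonincreasing, $e^{A_2r}|u(r)|$ is nondecreasing, and $u(r)$ is a convex function of $e^{-A_2r}$. The last property and concavity imply that $\phi(x,\cdot)$ is $C^1$ and that $e^{A_2r}\phi_r$ is nondecreasing. The assertions on $\phi_r$ follow.

Finally, the function to be maximized is strictly concave in $\xi$ and tends to $-\infty$. By \eqref{barrier}, its maximizer satisfies $hf(\hat\xi^n)\le\tau f(-x/\tau)+\kappa\tau(2+|x|^2)$. Continuity follows from this bound and uniqueness.
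\end{proof}

Let $T=nh$. A \emph{grid strategy} with step $h$ and \emph{phase} $s\in[0,h]$ trades at the times $t_j=s+jh$, $0\le j<n$. It consists of $\F_{t_j}$-measurable rates $\xi_j$ with $h\sum_j\xi_j=-x$. Its position is $X_t=x+h\sum_{t_j<t}\xi_j$, and its revenue is
\begin{equation}\label{grev}
R=\int_0^TX_t\cdot dS_t-h\sum_jf(\xi_j)=-h\sum_j\big(S_{t_j}\cdot\xi_j+f(\xi_j)\big).
\end{equation}
Write $\rho_t=r+\int_0^tX\cdot dS-h\sum_{t_j<t}f(\xi_j)$. Backward induction gives
\begin{equation}\label{dpp}
\E[u(r+R)]\le G_sU^n(x,r).
\end{equation}
Equality holds for the \emph{optimal grid strategy} $\xi_j=\hat\xi^{n-j}(X_{t_j},\rho_{t_j})$, where $\hat\xi^1(x,r)=-x/h$. For fixed $h$ this strategy is bounded, uniformly in $s$, and depends continuously on $s$.

\begin{Prop}\label{lower}
There is a tame strategy $X$ with
\[
V_h(T,x,r)\le\E[u(r+R(X))]\le V(T,x,r).
\]
\end{Prop}
\begin{proof}
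Let $(\xi_j^s)$ be the optimal grid strategy with phase $s$, and $R^s$ its revenue. Put $X_0=x$ and $\dot X_{s+jh}=\xi^s_j$ for $0\le s<h$. This rate is bounded, adapted and piecewise continuous, and $X_T=x+\int_0^h\sum_j\xi_j^s\,ds=0$. By \eqref{rev} and \eqref{grev},
\[
R(X)=\frac1h\int_0^hR^s\,ds .
\]
The claim follows from the concavity of $u$.
\end{proof}

\begin{Lem}\label{measure}
Let $X$ and $R$ be the position and revenue of an optimal grid strategy. Put $Z_0=\E[u'(r+R)]$ and $d\Q/d\P=u'(r+R)/Z_0$.
\begin{enumerate}
\item[(i)] If $R'$ is the revenue of a bounded grid strategy with the same step and phase, then $\E^\Q[R']\le\E^\Q[R]$.
\item[(ii)] We have $dS_t=\mu_t\,dt+\sigma\,dB^\Q_t$ for a $\Q$-Brownian motion $B^\Q$, where $\mu_t=b-a_t\Sigma X_t$ and $0\le a_t\le A_2$.
\item[(iii)] We have $Z_0\le A_2|G_sU^n(x,r)|$, and, for any $J$ with all exponential moments,
\[
\E[u(r+R+J)]\ge G_sU^n(x,r)+Z_0\,\E^\Q\big[J-A_2J^2e^{A_2|J|}\big].
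\]
\end{enumerate}
\end{Lem}
\begin{proof}
The revenue is concave in the strategy, so $\E[u(r+R+\eps(R'-R))]\le\E[u(r+R)]$ for $0\le\eps\le1$. Differentiation at $\eps=0$ gives (i). Part (iii) follows from \eqref{slope} and \eqref{taylor}.

For (ii), put $Z_t=\partial_rG_{t_j-t}U^{n-j}(X_t,\rho_t)$ if $t_j$ is the first trading time with $t_j\ge t$, and $Z_t=u'(r+R)$ after the last one. Between trading times $Z$ is a martingale. It does not jump at a trading time. Indeed, with the optimal rate frozen, the function being maximized touches $U^{n-j}(X_{t_j},\cdot)$ from below at $\rho_{t_j}$, so their derivatives in $r$ agree. On an interval where $\sigma^\top X=0$ we have $b\cdot X=0$, and $Z$ is constant. On the other intervals the Gaussian convolution is smooth, and It\^o's formula gives $dZ_t=-a_tZ_tX_t^\top\sigma\,dB_t$. Here $a_t$ is the value of $-\phi_{rr}/\phi_r$ for $\phi=G_{t_j-t}U^{n-j}$, which lies in $[0,A_2]$ by Lemma \ref{basic}. Girsanov's theorem concludes the proof.
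\end{proof}

From now on we fix $L\ge1$ and let $(T,x)$ belong to
\[
\cO_L=\{(T,x):0<T\le L,\ |x|\le L\}.
\]
The letter $K$ denotes positive constants that depend only on $L$ and the model, and never on $h,T,x,r$. ``Small $h$'' means $h\le1/K$. For a symmetric positive definite matrix $\Lambda$ we write $|\xi|_\Lambda=(\xi^\top\Lambda\xi)^{1/2}$.

\begin{Ass}\label{A}
One of the following holds.
\begin{enumerate}
\item[(A1)] $d=1$.
\item[(A2)] $f(\xi)=\varphi(|\xi|_\Lambda)$ for some $\varphi$ and $\Lambda$.
\item[(A3)] There is $\lambda>0$ such that $f(\eta)-f(\xi)-p\cdot(\eta-\xi)\ge\lambda|\eta-\xi|^2-1/\lambda$ for all $\xi,\eta$ and $p\in\partial f(\xi)$.
\end{enumerate}
\end{Ass}
Condition (A3) holds for all strongly convex costs, and for $\sum_i\lambda_i|\xi_i|^{q_i}$ with $\lambda_i>0$ and $q_i\ge2$.

\begin{Lem}\label{position}
Under Assumption \ref{A} and for small $h$, every optimal grid strategy satisfies $|X_t|\le K$. Hence $|\mu_t|\le K$.
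\end{Lem}
\begin{proof}
Consider a trade other than the last one, with rate $\xi$, from the state $(y_0,r_0)$ to $(y,r_1)=(y_0+h\xi,r_0-hf(\xi))$. Suppose that $k\ge1$ trades remain after it, and put $\tau=kh$, $v=-y/\tau$ and $\phi=G_hU^k$. The equation $\phi(z,\Gamma(z))=\phi(y,r_1)$ defines a convex function $\Gamma:\R^d\to\R$. By \eqref{barrier}, there is a number $c$ with
\[
-\kappa\tau\le\Gamma(z)-c-\tau f(-z/\tau)\le\kappa\tau(1+|z|^2).
\]
Optimality means that $\Gamma(z)+hf((z-y_0)/h)\ge r_0$, with equality at $z=y$. Hence there is $p\in\partial f(\xi)$ with $-p\in\partial\Gamma(y)$. The subgradient inequality at $z=-\tau\eta$ gives
\begin{equation}\label{sub}
p\cdot(\eta-v)\le f(\eta)-f(v)+\kappa(2+\tau^2|\eta|^2)\qquad\text{for all }\eta .
\end{equation}

Under (A2), and under (A1) with $\Lambda=1$, the vector $\Lambda\xi$ is a nonnegative multiple of $p$. Thus $p\cdot y\le0$ implies $y^\top\Lambda(y-y_0)\le0$, and so
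\begin{equation}\label{contract}
p\cdot y\le0\quad\Longrightarrow\quad|y|_\Lambda\le|y_0|_\Lambda .
\end{equation}
By \eqref{sub} with $\eta=0$, either $p\cdot y\le0$ or $f(v)\le2\kappa$. In the second case $|y|\le K$. Hence $|y|_\Lambda\le\max(|y_0|_\Lambda,K)$, which proves the claim.

Under (A3), take $\eta=v+\eps(\xi-v)$ with $0<\eps\le1$. By convexity,
\begin{align*}
\eps\big(\lambda|\xi-v|^2-1/\lambda\big)&\le\eps\big(f(v)-f(\xi)-p\cdot(v-\xi)\big)\\
&\le2\kappa\big(1+|y|^2+\eps^2L^2|\xi-v|^2\big).
\end{align*}
A small fixed $\eps$ gives $|\xi-v|\le K(1+|y|)$. Since $(1+h/\tau)y=y_0+h(\xi-v)$, we get $|y|\le|y_0|+Kh(1+|y|)$. The discrete Gronwall inequality applies.
\end{proof}

For order two we need to control the rates as well. Each case of the next assumption comes with a region $\cO_L'$, and each implies Assumption \ref{A}.

\begin{Ass}\label{B}
One of the following holds.
\begin{enumerate}
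\item[(B1)] $f\in C^2$ is strongly convex and $\nabla^2f$ is bounded and Lipschitz. Here $\cO'_L=\cO_L$.
\item[(B2)] $f\in C^2$ is strongly convex and $\nabla^2f$ is locally Lipschitz. Here $\cO'_L=\cO_L\cap\{T\ge1/L\}$.
\item[(B3)] $b=0$ and $f(\xi)=|\xi|_\Lambda^q$ with $1<q<2$. Here $\cO'_L=\cO_L\cap\{T\ge1/L,\ |x|\ge1/L\}$.
\end{enumerate}
\end{Ass}

Put $D(\eta,\xi)=f(\eta)-f(\xi)-\nabla f(\xi)\cdot(\eta-\xi)$. For the optimal grid strategy with phase $0$ we write $x_n=0$ and
\[
x_j=X_{t_j},\quad \tau_j=T-t_j,\quad v_j=-x_j/\tau_j,\quad p_j=\nabla f(\xi_j),\quad \hat f=D(\cdot,v_0).
\]
Further, $\E_j=\E^\Q[\,\cdot\,|\F_{t_j}]$, and $\|\cdot\|_k$ is the norm of $L^k(\Q)$.

\begin{Lem}\label{rates}
Let Assumption \ref{B} hold, let $(T,x)\in\cO'_L$, and let $h$ be small.
\begin{enumerate}
\item[(i)] The sequence $p_j+S_{t_j}$ is a $\Q$-martingale.
\item[(ii)] We have $|\xi_j-v_0|\le KT$, and $|\xi_l-\xi_j|+|p_l-p_j|\le K\tau_j$ for $l\ge j$. Moreover, $D(\xi_j+z,\xi_j)\le K|z|^2$ for $z$ in any prescribed bounded set, on which $K$ then depends.
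\item[(iii)] For deterministic numbers $|c_l|\le1$,
\[
\Big\|\sum_{l=j}^{n-2}c_l(\xi_{l+1}-\xi_l)\Big\|_4+\Big\|\sum_{l=j}^{n-2}c_l\big(\hat f(\xi_{l+1})-\hat f(\xi_l)\big)\Big\|_4\le K\tau_j .
\]
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Replace $(\xi_j,\xi_{j+1})$ by $(\xi_j+\eps z,\xi_{j+1}-\eps z)$, where $z$ is bounded and $\F_{t_j}$-measurable. Differentiate \eqref{grev} at $\eps=0$ and use Lemma \ref{measure}(i). This proves (i). Equivalently,
\[
P_j=p_j+\int_0^{t_j}\mu_t\,dt
\]
is a $\Q$-martingale.

(ii) We begin with an observation on case (B3). There $\E_j[p_{j+1}]-p_j$ is a nonnegative multiple of $\Sigma x_{j+1}$, so that $p_j\cdot x_{j+1}\le\E_j[p_{j+1}\cdot x_{j+1}]$. Also $p_l\cdot\xi_l\ge f(\xi_l)$. Backward induction from $x_n=0$ and Jensen's inequality yield
\[
p_j\cdot x_{j+1}\le-h\,\E_j\sum_{l>j}f(\xi_l)\le0,\qquad p_j\cdot x_j\le-h\,\E_j\sum_{l\ge j}f(\xi_l)\le-\tau_jf(v_j).
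\]
By \eqref{contract}, the first inequality shows that $|x_j|_\Lambda$ is nonincreasing. The second one says that $p_j\cdot v_j\ge f(v_j)$. Consequently,
\begin{equation}\label{power}
|\mu_t|\le K|x_j|\ \text{ for }t\ge t_j,\qquad|\xi_j|\ge|v_j|/K\qquad\text{under (B3)}.
\end{equation}

Now consider all three cases, with $q=2$ under (B1) and (B2). Fix $j$, write $v=v_j$ and $\tau=\tau_j$, and let $\bar\mu$ be an $\F_{t_j}$-measurable bound for $|\mu|$ on $[t_j,T]$. Put
\[
\langle Y_l\rangle=\frac1{n-j}\sum_{l\ge j}\E_j[Y_l],\qquad M=\langle|\xi_l-v|\rangle,\qquad y=|\xi_j-v| .
\]
The fuel constraint says that $\sum_{l\ge j}(\xi_l-v)=0$ on every path. Hence $\langle P_l\cdot(\xi_l-v)\rangle=\langle P_{n-1}\cdot(\xi_l-v)\rangle=0$, and we obtain
\[
\langle p_l\cdot(\xi_l-v)\rangle\le\bar\mu\tau M,\qquad|\langle p_l\rangle-p_j|\le\bar\mu\tau,\qquad\langle f(\xi_l)\rangle\ge f(v).
\]
These three relations give the first inequality below. Inserted into $f(\xi_j)\ge\langle f(\xi_l)+p_l\cdot(\xi_j-\xi_l)\rangle$, they give the second:
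\[
\langle D(v,\xi_l)\rangle\le\bar\mu\tau M,\qquad D(v,\xi_j)\le\bar\mu\tau(M+y).
\]
The bound $\nabla^2f(\xi)\ge|\xi|^{q-2}\mathrm{Id}/K$ for $\xi\ne0$ implies $KD(v,\xi)\ge\Psi(|\xi-v|)$, where $\Psi(t)=t^2(|v|+t)^{q-2}$. The function $\Psi$ is convex and $\Psi(t)/t$ increases. Therefore $\Psi(M)\le K\bar\mu\tau M$. Distinguishing the cases $y\le M$ and $y>M$, we arrive at
\[
y\,(|v|+y)^{q-2}\le K\bar\mu\tau .
\]
We combine this with the identity
\[
v_{j+1}-v_j=-h(\xi_j-v_j)/\tau_{j+1},\qquad j\le n-2,
\]
in which $\tau_j\le2\tau_{j+1}$.

For $q=2$ we take $\bar\mu=K$ and get
\begin{equation}\label{dev}
|\xi_j-v_j|\le K\tau_j,\qquad|v_{j+1}-v_j|\le Kh .
\end{equation}
Under (B3) we take $\bar\mu=K\tau|v|$. If $v\ne0$, then $s=y/|v|$ satisfies
\[
s(1+s)^{q-2}\le K\tau^q|x_j|^{2-q}\le K\tau .
\]
Thus $s\le K$, and then $s\le K\tau$. It follows that $|v_{j+1}-v_j|\le Kh|v_j|$. For small $h$, induction gives $|v_0|/K\le|v_j|\le K|v_0|$. Hence \eqref{dev} holds again, and $|\xi_j|\ge1/K$ by \eqref{power}.

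The bounds on the rates in (ii) follow from \eqref{dev}. In all three cases we now have $|\nabla f(\xi_j+z)-\nabla f(\xi_j)|\le K|z|$ for bounded $z$. This gives the remaining assertions of (ii).

(iii) Let $g=(\nabla f)^{-1}$, and let $\psi$ be $\hat f\circ g$ or a component of $g$. All $p_l$ lie in a ball of radius $K$ around $\nabla f(v_0)$. We have
\[
\nabla g=(\nabla^2f\circ g)^{-1},\qquad\nabla(\hat f\circ g)(p)=\nabla g(p)\big(p-\nabla f(v_0)\big).
\]
Thus $\nabla\psi$ is bounded by $K$ and $K$-Lipschitz on this ball. Under (B3) this is true after cutting off $\psi$ near the origin, which is harmless because $|p_l|\ge1/K$. Taylor's formula gives
\[
\big|\psi(p_{l+1})-\psi(p_l)-\nabla\psi(p_l)\cdot(P_{l+1}-P_l)\big|\le K\big(h+|P_{l+1}-P_l|^2\big).
\]
By (ii), $|P_{n-1}-P_j|\le K\tau_j$. Burkholder's square function inequality therefore yields
\[
\Big\|\Big(\sum_{l=j}^{n-2}|P_{l+1}-P_l|^2\Big)^{1/2}\Big\|_8\le K\tau_j .
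\]
This bounds the sum of the Taylor remainders by $K\tau_j$ in $L^4(\Q)$. A second application of Burkholder's inequality gives the same bound for the martingale $\sum_lc_l\nabla\psi(p_l)\cdot(P_{l+1}-P_l)$.
\end{proof}

\section{Numerical schemes and convergence results}
\subsection{Convergence result and error bounds}
For $T\in h\N$ we measure the error by
\[
e_h(T,x,r)=\log(-V_h(T,x,r))-\log(-V(T,x,r)).
\]
The unknown in \citet{L16} is $w=\log(c-V)-\tilde u$, where $c\ge0$ is a constant and $\tilde u=\log(c-u(r-Tf(-x/T)))$. The corresponding transform $w_h$ of $V_h$ satisfies $0\le w_h-w\le e_h$, so every bound below also holds for $w_h-w$.

\begin{Theo}\label{main}
The scheme \eqref{scheme} has the following properties, where always $T\in h\N$.
\begin{enumerate}
\item[(a)] We have $0\le e_h\le KT$ on $\cO_L\times\R$, and $e_h\to0$ uniformly on $\cO_L\times[-L,L]$ as $h\to0$.
\item[(b)] Under Assumption \ref{A}, $\ 0\le e_h\le Kh$ on $\cO_L\times\R$.
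\item[(c)] Under Assumption \ref{B}, $\ 0\le e_h\le Kh^2/T$ on $\cO'_L\times\R$.
\end{enumerate}
\end{Theo}
\begin{proof}
Proposition \ref{lower} shows that $e_h\ge0$. We make two preliminary observations. First, Jensen's inequality gives $G_hU^n(x,r)\le G_sU^n(x,r+(h-s)b\cdot x)$. By Lemma \ref{basic},
\begin{equation}\label{phase}
|V_h(nh,x,r)|\le e^{Kh}|G_hU^n(x,r)| .
\end{equation}
Second, a tame strategy $Y$ defines a bounded grid strategy with phase $h$ and rates $(Y_{(j+1)h}-Y_{jh})/h$. Its position $Y^h$ equals $Y_{jh}$ on $]jh,(j+1)h]$. By Jensen's inequality its revenue $R_h(Y)$ satisfies
\begin{equation}\label{sample}
\begin{aligned}
R_h(Y)&\ge-\int_0^T\big(S_{h\lceil t/h\rceil}\cdot\dot Y_t+f(\dot Y_t)\big)\,dt\\
&=R(Y)+\int_0^T(Y^h_t-Y_t)\cdot dS_t .
\end{aligned}
\end{equation}

\emph{Proof of (a).} Let $h_k\to0$ and $(T_k,x_k,r_k)\to(T,x,r)$, where $T>0$ and $T_k\in h_k\N$. Take $0<T'<T$ and a tame strategy $X$ for $(T',x)$. Let $Y^{(k)}$ equal $X+x_k-x$ on $[0,T']$ and go linearly to $0$ on $[T',T_k]$. For these strategies, the first lower bound in \eqref{sample} converges almost surely to $R(X)$. It is dominated by a multiple of $1+\sup_{t\le T+1}|S_t|$. Hence \eqref{dpp} and \eqref{phase} give
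\[
\liminf_kV_{h_k}(T_k,x_k,r_k)\ge V(T',x,r).
\]
Let $T'\uparrow T$. Since $V_h\le V$ and $V$ is continuous, $e_h\to0$ locally uniformly in $\{T>0\}$. In particular, the bounds \eqref{barrier} pass from $V_h$ to $V$. With \eqref{slope} they give $e_h\le A_2\kappa T(2+|x|^2)$. This also makes the convergence uniform up to $T=0$.

In view of the bound $e_h\le KT$, we may assume in (b) and (c) that $h$ is small.

\emph{Proof of (b).} Let $R$, $\Q$ and $\mu$ belong to the optimal grid strategy with phase $h$, and let $Y$ be tame. We claim that
\begin{equation}\label{lin}
\E^\Q[R(Y)-R]\le Kh .
\end{equation}
We may suppose that the left-hand side is nonnegative. Let $\bar\E$ be the expectation under $\Q\otimes dt/T$, and put $v=-x/T=\bar\E[\dot Y]$ and $\nu=\bar\E|\dot Y|$. Lemma \ref{measure}(i), \eqref{sample} and $|\mu|\le K$ give
\[
\E^\Q[R(Y)-R]\le\E^\Q\int_0^T(Y_t-Y_t^h)\cdot\mu_t\,dt\le Kh\,T\nu .
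\]
It thus suffices to show that $\nu\le\max(2|v|,K)$.

Comparison with the grid strategy of constant rate $v$ gives $\E^\Q[R]\ge-Tf(v)-KT$. On the other hand, $\E^\Q[R(Y)]\le KT^2\nu-T\bar\E[f(\dot Y)]$. Hence
\[
\bar\E[f(\dot Y)]-f(v)\le K(1+\nu).
\]
Suppose that $\nu\ge2|v|$. By Jensen's inequality, the left-hand side is at least $\lambda\nu^2/4-1/\lambda$ under (A3), and at least $\varphi(\nu)-\varphi(\nu/2)\ge\varphi(\nu)/2$ under (A2). Under (A1), say with $v\ge0$, the positive and negative parts of $\dot Y$ have means at least $v$ and $\nu/4$, so the left-hand side is at least $f(-\nu/4)$. In each case superlinearity gives $\nu\le K$. This proves \eqref{lin}.

By the concavity of $u$ and the bound on $Z_0$,
\[
\E[u(r+R(Y))]\le G_hU^n(x,r)+Z_0\,\E^\Q[R(Y)-R]\le(1-Kh)\,G_hU^n(x,r).
\]
Proposition \ref{tame} and \eqref{phase} now give $|V|\ge(1-Kh)e^{-Kh}|V_h|$, which is (b).

\emph{Proof of (c).} It suffices to prove that
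\begin{equation}\label{halving}
e_{2h}(T,x,r)\le e_h(T,x,r)+Kh^2/T\qquad\text{for }T=2Nh .
\end{equation}
Indeed, we can then sum over the steps $h/2,h/4,\dots$ and use (b). Let $(\xi_j)$ be the optimal grid strategy with step $h$, phase $0$ and $n=2N$ trades. We use the notation of Lemma \ref{rates}.

\emph{Step 1: two strategies with step $2h$.} For $0\le k<N$ put
\begin{gather*}
\delta_k=\xi_{2k+1}-\xi_{2k},\qquad
\zeta_k=\frac12\sum_{l<k}\frac{\delta_l}{N-1-l}+\frac12\,\delta_{N-1}\mathbf 1_{\{k=N-1\}},\\
\eta_k^+=\xi_{2k}+\zeta_k,\qquad\eta_k^-=\xi_{2k+1}-\zeta_k .
\end{gather*}
The last rate $\xi_{n-1}=-x_{n-1}/h$ is already known at time $t_{n-2}$. Hence every $\zeta_k$ is $\F_{t_{2k}}$-measurable. Since $\sum_k\zeta_k=\frac12\sum_k\delta_k$, we have $2h\sum_k\eta_k^\pm=-x$. Thus $\eta^+$ and $\eta^-$ are grid strategies with step $2h$ and phases $0$ and $h$. Denote their positions by $X^\pm$ and their revenues by $R+J^\pm$.

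By Lemma \ref{rates}(ii), $|\delta_l|\le Kh(N-l)$, so that $|\zeta_k|\le KT$. For a better bound in $L^4(\Q)$, split the sum defining $\zeta_k$ into the blocks $2^i\le N-1-l<2^{i+1}$. On such a block the weights are at most $2^{-i}$, and $\tau_{2l}\le2^{i+2}h$. By Lemma \ref{rates}(iii), each block contributes at most $Kh$. Counting the blocks, we find $\|\zeta_k\|_4\le Kh(1+\log\frac N{N-k})$. Therefore
\begin{equation}\label{zeta}
h\sum_k\|\zeta_k\|_4\le Kh,\qquad h\sum_k\|\zeta_k\|_4^2\le Kh^2 .
\end{equation}

\emph{Step 2: the linear terms cancel.} By \eqref{grev},
\begin{align*}
J^++J^-={}&2h\sum_k\zeta_k\cdot\big(p_{2k+1}+S_{t_{2k+1}}-p_{2k}-S_{t_{2k}}\big)\\
&-2h\sum_k\big(D(\eta_k^+,\xi_{2k})+D(\eta_k^-,\xi_{2k+1})\big).
\end{align*}
The first sum has $\Q$-mean zero by Lemma \ref{rates}(i). Lemma \ref{rates}(ii) and \eqref{zeta} then give
\begin{equation}\label{first}
\E^\Q[J^++J^-]\ge-Kh^2 .
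\end{equation}

\emph{Step 3: the quadratic terms.} For $2kh<t\le(2k+2)h$ we have
\[
|X^\pm_t-X_t|\le h\Big|\sum_{l<k'}\delta_l\Big|+h|\xi_{2k}|+2h\sum_l|\zeta_l|,
\]
where $k'=k$ on the first half of this interval and $k'=k+1$ on the second. Since $|\xi_{2k}|\le|v_0|+KT\le K/T$, Lemma \ref{rates}(iii) and \eqref{zeta} give $\|X_t^\pm-X_t\|_4\le Kh/T$. The Burkholder-Davis-Gundy inequality and $|\mu|\le K$ imply
\[
\Big\|\int_0^T(X^\pm_t-X_t)\cdot dS_t\Big\|_4\le Kh/\sqrt T .
\]
All three strategies have mean rate $v_0$, so we may replace $f$ by $\hat f$ in the differences of their costs. All rates lie in a ball of radius $K$ around $v_0$, on which $\hat f$ is bounded by $K$ and $K$-Lipschitz. The cost differences are therefore bounded in absolute value by
\[
h\Big|\sum_k\big(\hat f(\xi_{2k+1})-\hat f(\xi_{2k})\big)\Big|+Kh\sum_k|\zeta_k| .
\]
By Lemma \ref{rates}(iii) and \eqref{zeta}, this has norm at most $Kh$ in $L^4(\Q)$. Hence $\|J^\pm\|_4\le Kh/\sqrt T$. Moreover, the positions, the cost differences and $\mu$ are bounded by $K$ on every path, so $\E^\Q[e^{2A_2|J^\pm|}]\le K$. The Cauchy-Schwarz inequality gives
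\begin{equation}\label{second}
\E^\Q\big[(J^\pm)^2e^{A_2|J^\pm|}\big]\le Kh^2/T .
\end{equation}

\emph{Step 4: conclusion.} Apply \eqref{dpp} with step $2h$ and Lemma \ref{measure}(iii) to $\eta^\pm$, and use \eqref{first} and \eqref{second}. We obtain, for all $r\in\R$,
\[
\tfrac12\big(U_{2h}^N+G_hU_{2h}^N\big)(x,r)\ge(1+Kh^2/T)\,U_h^{2N}(x,r).
\]
The operator $\frac1h\int_0^hG_s\,ds$ acts only on the variable $r$. It turns this inequality into $V_{2h}\ge(1+Kh^2/T)V_h$. Both sides are negative, so \eqref{halving} follows.
\end{proof}

\begin{rem}
By \eqref{slope}, the certainty equivalents $u^{-1}(V)$ and $u^{-1}(V_h)$ differ by at most $e_h/A_1$. The strategy of Proposition \ref{lower} is built from the maximizers of the scheme alone, and its certainty equivalent lies between the two. Under Assumption \ref{B} it is thus optimal on $\cO_L'\times\R$ up to a cash amount $Kh^2/T$.
\end{rem}

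\subsection{Construction of a converging explicit scheme}
We now restrict $x$ to $\Delta x\,\Z^d$ and $r$ to $\Delta r\,\Z$. As in Definition 4.1 of \citet{L16}, the grid is unbounded. Let $I$ denote piecewise linear interpolation in $r$. On the grid, put $\hat U^1=U^1$ and
\begin{equation}\label{explicit}
\hat U^{n+1}(x,r)=\max_{y\in\Delta x\Z^d}\ \sum_{k\in\Z}\pi_k(x,y,r)\,\hat U^n(y,k\Delta r),
\end{equation}
with the weights
\[
\pi_k(x,y,r)=\E\Big[\Big(1-\Big|\frac{r-hf((y-x)/h)+y\cdot S_h}{\Delta r}-k\Big|\Big)^+\Big].
\]
The sum in \eqref{explicit} equals $G_hI\hat U^n(y,r-hf((y-x)/h))$. The weights are one-dimensional Gaussian integrals, are nonnegative and add up to one. The scheme is therefore monotone for all step sizes. Its output is
\[
\hat V(nh,x,r)=\frac1h\int_0^hG_sI\hat U^n(x,r)\,ds .
\]

\begin{Theo}\label{full}
Let $h$ be small, $\Delta x\le h$ and $\Delta r\le1$. Let $(T,x)\in\cO_L$ be a grid point with $T\ge1/L$, and let $r\in\R$. Then
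\[
0\le\log\frac{\hat V(T,x,r)}{V(T,x,r)}\le e_h(T,x,r)+K\Big(\frac{\Delta x}h+\frac{\Delta r^2}h\Big).
\]
If Assumption \ref{B} holds and $(T,x)\in\cO_L'$, then $\Delta x/h$ may be replaced by $(\Delta x/h)^2$. In particular, for $\Delta x=h^2$ and $\Delta r=h^{3/2}$ the scheme converges locally uniformly in $\{T>0\}$. At the points just specified, its error is at most $Kh$ under Assumption \ref{A} and at most $Kh^2$ under Assumption \ref{B}.
\end{Theo}
\begin{proof}
Concavity gives $IU^n\le U^n$. By induction $I\hat U^n\le U^n$, so that $\hat V\le V_h\le V$. With \eqref{barrier}, this also shows that the maximum in \eqref{explicit} is attained.

Define $\tilde U^n$ on $\Delta x\,\Z^d\times\R$ by the recursion \eqref{scheme}, with the new position restricted to $\Delta x\,\Z^d$. By \eqref{taylor}, every translate $\phi$ of $u$ satisfies $I\phi\ge(1+\eps)\phi$, where $\eps=K\Delta r^2$. This property is stable under translations, expectations and suprema, so it holds for $\tilde U^n(x,\cdot)$. Induction gives
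\[
I\hat U^n\ge(1+\eps)^n\,\tilde U^n,\qquad n\eps\le K\Delta r^2/h .
\]
Put $\varrho=\Delta x/h$. It remains to show that $\tilde U^n(x,\cdot)\ge(1+K\varrho)U^n(x,\cdot)$, with $\varrho^2$ in place of $\varrho$ under Assumption \ref{B}. As in \eqref{dpp}, $\tilde U^n$ dominates the expected utility of every grid strategy with phase $0$ and positions in the lattice. Let $x_j$, $\xi_j$ and $R$ belong to the unrestricted optimal grid strategy with phase $0$.

In the general case, round $(1-\varrho)x_j+\varrho(1-j/n)x$ to the lattice and write the result as $(1-\varrho)x_j+\varrho y_j$. Then $y_0=x$, $y_n=0$ and $|y_j-(1-j/n)x|\le\sqrt d\,h$. So the $y_j$ are the positions of a grid strategy with rates bounded by $K$. By \eqref{grev}, \eqref{slope} and \eqref{barrier}, its expected utility is at least $Ku(r)$, and hence at least $KU^n(x,r)$ with a larger $K$. Concavity gives $\tilde U^n\ge(1-\varrho+K\varrho)U^n$.

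Under Assumption \ref{B}, take instead the positions $\Delta x\lfloor x_j/\Delta x+\vartheta\rfloor$, where $\vartheta\in[0,1[^d$ and the integer part is taken componentwise. They start at $x$ and end at $0$. The rates are $\xi_j+z_j^\vartheta$, with $|z_j^\vartheta|\le K\varrho$ and $\int z^\vartheta_j\,d\vartheta=0$. Let $R+J^\vartheta$ be the revenue. By \eqref{grev} and Lemma \ref{rates}(ii),
\[
\int J^\vartheta\,d\vartheta\ge-K\varrho^2,\qquad|J^\vartheta|\le K\varrho\Big(1+\sup_{t\le T}|S_t|\Big).
\]
Since $S$ has bounded drift under $\Q$, integrating the inequality of Lemma \ref{measure}(iii) over $\vartheta$ gives $\tilde U^n\ge(1+K\varrho^2)U^n$.
\end{proof}

\section{Example: the exponential value function}
For exponential utility and quadratic cost the scheme \eqref{scheme} can be solved exactly. This shows that Theorem \ref{main} is sharp.

\begin{Prop}\label{sharp}
Let $d=m=1$, $b=0$, $f(\xi)=\lambda\xi^2$ and $u(r)=-e^{-Ar}$, where $\sigma,\lambda,A>0$. If $A\sigma^2h^2\le2\lambda$, then
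\[
e_h(T,x,r)\ge\frac{A^2\sigma^2x^2}{18}\,\frac{h^2}T\qquad\text{for all }T\in h\N .
\]
\end{Prop}
\begin{proof}
Put $\gamma=A\sigma^2/2$ and $k=\sqrt{\gamma/\lambda}$. By induction,
\[
G_sU^n(x,r)=-\exp\big(-Ar+A(c_n+\gamma s)x^2\big),
\]
where $c_1=\lambda/h$ and $1/c_{n+1}=1/(c_n+\gamma h)+h/\lambda$. Define $\omega>0$ by $\cosh\omega=1+k^2h^2/2$. The numbers $y_n=h(c_n+\gamma h/2)/\lambda$ satisfy
\[
y_1=\cosh\omega,\qquad y_{n+1}=\frac{y_n\cosh\omega+\sinh^2\omega}{y_n+\cosh\omega}.
\]
Hence $y_n=\sinh\omega\,\coth(n\omega)$, that is,
\[
c_n+\gamma h/2=\lambda k\sqrt{1+k^2h^2/4}\;\coth(n\omega).
\]
Letting $h\to0$ with $nh=T$, we recover from Theorem \ref{main}(a) the known formula $\log(-V)=-Ar+A\lambda kx^2\coth(kT)$. By Jensen's inequality, $\log(-V_h)\ge-Ar+A(c_n+\gamma h/2)x^2$. Since $\omega\le kh$, it follows that
\[
e_h\ge A\lambda kx^2\coth(kT)\Big(\sqrt{1+k^2h^2/4}-1\Big).
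\]
Finally, $k\coth(kT)\ge1/T$, and the last factor is at least $k^2h^2/9$ because $kh\le1$.
\end{proof}

This model satisfies (B1). The bound of Theorem \ref{main}(c) is therefore sharp in both $h$ and $T$. Taking $T=h$ shows that the order one in Theorem \ref{main}(b) is the best that holds for this scheme uniformly up to the singular time.

\end{document}
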